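\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\lb}{\underline{b}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Regularity of the Investment Boundary under Incomplete Information about Profitability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an irreversible investment problem in which profits follow a geometric Brownian motion with volatility $\sigma$ and an unknown drift that takes one of two values $\mu_0<\mu_1$ below the discount rate $r$. Gierens and Neumann showed that the optimal threshold is a continuous decreasing function of the belief with an explicit lower bound. They left open what governs its distance to this bound. We derive an exact identity for the distance. It vanishes identically if and only if $\mu_0+\mu_1=\sigma^2$, and it is at most an explicit multiple of $(\mu_0+\mu_1-\sigma^2)^2$. If $\mu_0+\mu_1\neq\sigma^2$, the boundary function is real-analytic on $[0,1]$ except at one endpoint, and it belongs to the H\"older class $C^s[0,1]$ if and only if
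\[
s\le\frac{\max_i(\mu_i-\sigma^2/2)^2+2r\sigma^2}{(\mu_1-\mu_0)\,|\mu_0+\mu_1-\sigma^2|}.
\]
In this case we also represent the boundary by a power series whose coefficients follow from an explicit recursion. The series converges near the analytic endpoint and is Mittag-Leffler summable along the rest of the curve.

\medskip
\noindent\textbf{MSC Codes (2020):} 60G40, 93C41, 93E11, 35R35
\end{abstract}

\section{Introduction}

A firm that holds an irreversible investment opportunity should wait until profits exceed a threshold. For a geometric Brownian profit flow with known coefficients, this threshold is explicit \cite[Sec.~6.1]{DP}. If the growth rate is unknown, waiting also produces information, and the threshold becomes a function of the firm's belief. The problem is then two-dimensional, and its solution is usually described only implicitly.

We consider the model of Gierens and Neumann \cite{GN}, where the drift equals $\mu_1$ with probability $\pi$ and $\mu_0<\mu_1$ otherwise. They prove that the boundary function $b$ is decreasing and continuous on $[0,1]$, locally Lipschitz on $(0,1)$, and bounded from below by an explicit function $\lb$. They also characterize $b$ by a nonlinear integral equation. In their computations $\lb$ is sometimes very close to $b$ and sometimes not, and they leave the explanation as an open problem.

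Two-point drift uncertainty has been studied for lump-sum investment by D\'ecamps, Mariotti and Villeneuve \cite{DMV} and Klein \cite{Kl}, and for asset liquidation by Ekstr\"om and Lu \cite{EL}. The change of measure that we use is standard in this literature. So is the observation that the belief depends only on the current level of the process when $\mu_0+\mu_1=\sigma^2$. For general time-dependent stopping problems, De Angelis and Lamberton \cite{DL} give conditions under which Lipschitz boundaries are $C^1$. For the Stefan problem, smoothness and analyticity of the free boundary go back to Schaeffer \cite{Sc} and Friedman \cite{Fr}. These results are local in time. In our problem the beliefs $0$ and $1$ correspond to infinite times, so they give no information there. Closer to our endpoint analysis are the far-from-expiry estimates for the American put by Ahn, Choe and Lee \cite{ACL} and Chen, Cheng and Chadam \cite{CCC}.

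We sharpen the main theorem of \cite{GN} in three ways. First, we express $b-\lb$ as a nonnegative integral of the increments of the boundary. This yields an explicit upper bound for $b$ and shows that the gap is exactly of second order in $\mu_0+\mu_1-\sigma^2$, which answers the question in \cite{GN} (Theorem~\ref{thm:gap}). Second, for $\mu_0+\mu_1\ne\sigma^2$ we determine the exact regularity of $b$ on the closed interval (Theorem~\ref{thm:reg}). The function is analytic across one endpoint. At the other it has a finite H\"older exponent $\alpha>1$, given in closed form, and it is never smoother than that. Third, under the same condition we compute the Taylor series at the analytic endpoint and recover the boundary from it (Theorem~\ref{thm:series}). Interior analyticity is what the Stefan theory suggests. To our knowledge, the gap identity, the exponent $\alpha$ and the series are new.

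Several tools come from earlier work. Differentiating the usual integral equation to obtain a more tractable one is familiar from the American put, see Chen and Chadam \cite{CC}. For analyticity we use the parameter trick of Angenent \cite{An}. Testing the problem against space-time exponentials is the basis of the Fredholm representation of Christensen and Fischer \cite{CF}. We continue this transform meromorphically from both ends of the time axis. If $b$ were smoother than $C^\alpha$, a comparison of residues would force the two full-information thresholds to coincide.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:ref} rewrites it as a stopping problem for Brownian motion and derives the identities that we need. Section~\ref{sec:char} treats the gap and the regularity, and Section~\ref{sec:series} the series.

\section{Model}\label{sec:model}

Let $r,\sigma,I>0$ and $\mu_0<\mu_1<r$. Profits satisfy
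\[
dX_t=\mu_\theta X_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x>0,
\]
where $W$ is a standard Brownian motion and $\theta$ is independent of $W$, with $\mathbb P(\theta=1)=\pi_1:=\pi$ and $\mathbb P(\theta=0)=\pi_0:=1-\pi$. The agent observes only $X$ and pays $I$ to receive all later profits. Her value function is
\[
V(x,\pi)=\sup_\tau\E\Big[\int_\tau^\infty e^{-rt}(X_t-rI)\,dt\Big],
\]
where $\tau\le\infty$ ranges over the stopping times of $X$. Immediate investment yields $g(x,\pi)=x\sum_i\pi_i/(r-\mu_i)-I$. Let $\beta_i>1$ solve $\frac12\sigma^2\beta(\beta-1)+\mu_i\beta=r$. The threshold for known drift $\mu_i$ is $x_i^*=(r+\frac12\sigma^2\beta_i)I$, and the lower bound of \cite{GN} is
\[
\lb(\pi)=\frac{\pi_0\beta_0+\pi_1\beta_1}{A(\pi)}\,I,\qquad A(\pi):=\sum_{i=0}^1\pi_i\frac{\beta_i-1}{r-\mu_i}.
\]
We build on the following facts from \cite[Proposition 3.1, Lemmas 3.7, 4.4, A.1 and Theorem 4.1]{GN}.

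\begin{prop}\label{prop:known}
The function $V$ is continuous and $\{V=g\}=\{(x,\pi):x\ge b(\pi)\}$. It is optimal to stop when the profit and the posterior belief first enter this set. The function $b$ is decreasing and continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, with $b(0)=x_0^*>x_1^*=b(1)$.
\end{prop}

Since $\lb$ is a linear fractional function with the same boundary values, $\lb'<0$ on $[0,1]$. We use the normalized parameters
\[
\rho=\frac r{\sigma^2},\quad m_i=\frac{\mu_i}{\sigma^2}-\frac12,\quad\lambda_i=\sqrt{m_i^2+2\rho},\quad\gamma=m_1-m_0,\quad\bar m=\frac{m_0+m_1}2=\frac{\mu_0+\mu_1-\sigma^2}{2\sigma^2},
\]
and $y_i^*=\ln(x_i^*/(rI))>0$. Then $\lambda_i>|m_i|$, $\beta_i=\lambda_i-m_i$, and
\begin{equation}\label{eq:alg}
\frac1{\lambda_i+m_i}=\frac{\sigma^2\beta_i}{2r}=e^{y_i^*}-1,\qquad\frac1{\lambda_i+m_i+1}=\frac{\sigma^2(\beta_i-1)}{2(r-\mu_i)}.
\end{equation}
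If $\bar m\ne0$, we put $j=1$ for $\bar m>0$, $j=0$ for $\bar m<0$, and $k=1-j$. Thus $|m_j|>|m_k|$. We then set
\begin{equation}\label{eq:alpha}
c=\frac{\lambda_j^2-\lambda_k^2}2,\qquad\alpha=\frac{\lambda_j^2}{2c}=\frac{(\mu_j-\sigma^2/2)^2+2r\sigma^2}{(\mu_1-\mu_0)\,|\mu_0+\mu_1-\sigma^2|}>1.
\end{equation}

For $s=n+\vartheta$ with $n\in\mathbb N_0$ and $\vartheta\in(0,1]$, the class $C^s$ consists of the $n$ times differentiable functions whose $n$-th derivative is $\vartheta$-H\"older. In particular, $C^s=C^{s-1,1}$ for integer $s$. The letter $C$ denotes positive constants, and $\asymp$ means that a ratio lies between two such constants.

\section{A Reformulation for Brownian Motion}\label{sec:ref}

In this section we remove the drift by a change of measure, so that the boundary becomes a function of time. We then derive an integral equation and a transform identity for it.

Fix $\omega_0,\omega_1>0$. For $(t,y)\in\R^2$ let
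\[
w_i(t,y)=\omega_ie^{m_iy-\lambda_i^2t/2},\qquad\pi(t,y)=\frac{w_1}{w_0+w_1},\qquad f(t,y)=(w_0+w_1)(e^y-1).
\]
Let $Z_s=(t+s,y+W_s)$, with semigroup $(P_s)$, and define
\[
v(t,y)=\sup_\tau\E\int_\tau^\infty f(Z_s)\,ds,\qquad G=\int_0^\infty P_sf\,ds,\qquad u=v-G.
\]
Explicitly,
\[
G(t,y)=\sum_i\omega_ie^{-\lambda_i^2t/2}G_i(y),\qquad G_i(y)=e^{m_iy}\Big(\frac{\sigma^2e^y}{r-\mu_i}-\frac1\rho\Big).
\]
After time is multiplied by $\sigma^2$, the process $\ln(X/(rI))$ is a Brownian motion with drift $m_\theta$, and the discount rate is $\rho$. Since $w_i(Z_s)/w_i(t,y)=e^{-\rho s}e^{m_iW_s-m_i^2s/2}$, Girsanov's theorem gives
\[
v(t,y)=\frac{\sigma^2}{rI}\,(w_0+w_1)(t,y)\,V\big(rIe^y,\pi(t,y)\big).
\]
The same relation holds between $G$ and $g$. By Bayes' rule, $\pi(Z_s)$ is the posterior belief.

Let $\hat b$ denote $\ln(b/(rI))$ as a function of the log-odds $\ln(\pi_1/\pi_0)$. At $(t,y)$ the log-odds equal
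\[
L(t,y)=\ln(\omega_1/\omega_0)+\gamma(y-\bar mt).
\]

\begin{lemma}\label{lem:B}
There is a function $B:\R\to[y_1^*,y_0^*]$ with $\{u=0\}=\{y\ge B(t)\}$. For $h>0$, the increment $\Delta_h(t):=B(t+h)-B(t)$ lies between $0$ and $\bar mh$. If $\bar m\neq0$, then $B(+\infty)=y_k^*$ and $B(-\infty)=y_j^*$.
\end{lemma}

\begin{proof}
We have $u(t,y)=0$ if and only if $y-\hat b(L(t,y))\ge0$. This expression is continuous and strictly increasing in $y$, so it has a unique zero $B(t)$. Along the boundary, $L$ changes by $\gamma(\Delta_h-\bar mh)$ between the times $t$ and $t+h$. As $\hat b$ is decreasing, $\Delta_h(\Delta_h-\bar mh)\le0$. The limits follow from the boundedness of $B$ and the continuity of $b$ at $0$ and $1$.
\end{proof}

In particular, $B$ is monotone and Lipschitz, and $\Delta_h^2/h$ is bounded. For suitable $\omega_1/\omega_0$, any given $\pi\in(0,1)$ is the belief at $(0,B(0))$. If $\bar m\ne0$, every such belief occurs along the boundary, and we take $\omega_0=\omega_1=1$.

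Let $\mathcal C=\{y<B(t)\}$. The next lemma is \cite[Lemma 4.9]{GN} in our coordinates. Appendix~\ref{app} contains a short proof that does not use smooth fit.

\begin{lemma}\label{lem:rep}
We have $u=-\int_0^\infty P_s(f\ind_{\mathcal C})\,ds$.
\end{lemma}

Let $\varphi$ be the standard normal density and $\kappa_h(z)=zh^{-3/2}\varphi(z/\sqrt h)$. For $z>0$ this is a first passage density in $h$, so that
\begin{equation}\label{eq:fpt}
\int_0^\infty e^{-\lambda^2h/2}\kappa_h(z)\,dh=e^{-\lambda z},\qquad z,\lambda>0.
\end{equation}
Moreover, $\kappa_h$ is odd and $|\kappa_h'|\le Ch^{-3/2}$. We define
\begin{gather*}
F_i(y)=e^{m_iy}(e^y-1),\qquad\ell_i(y)=e^{m_iy}\Big(\frac{e^y}{\lambda_i+m_i+1}-\frac1{\lambda_i+m_i}\Big),\\
H^i_h(y,y')=\int_y^{y'}\kappa_h(z-y)F_i(z)\,dz.
\end{gather*}
Then $\ell_i(y_i^*)=0$ and $\ell_i'(y_i^*)=F_i(y_i^*)>0$. With $\Delta=y'-y$, the substitution $z=y+\xi\Delta$ shows that
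\begin{equation}\label{eq:H}
H^i_h(y,y')=h^{-3/2}\Delta^2\,\Phi_i(\Delta^2/h,y,y')
\end{equation}
for an entire function $\Phi_i$ on $\mathbb C^3$.

\begin{lemma}\label{lem:eq}
For all $t\in\R$ and $y\ge B(t)$,
\begin{equation}\label{eq:main}
\sum_i\omega_ie^{-\lambda_i^2t/2}\Big(\ell_i(y)-\int_0^\infty e^{-\lambda_i^2h/2}H_h^i\big(y,B(t+h)\big)\,dh\Big)=0.
\end{equation}
For $y=B(t)$ we also have
\begin{equation}\label{eq:jump}
\sum_i\omega_ie^{-\lambda_i^2t/2}\Big(\ell_i'(y)-\int_0^\infty e^{-\lambda_i^2h/2}\,\partial_yH_h^i\big(y,B(t+h)\big)\,dh\Big)=f(t,y).
\end{equation}
\end{lemma}

\begin{proof}
The $y$-derivative of $P_h(f\ind_{\mathcal C})$ is continuous. Locally uniformly in $y$, it is $O((1+h^{-1/2})e^{-\delta h})$ for some $\delta>0$. By Lemma~\ref{lem:rep}, $u(t,\cdot)$ is therefore continuously differentiable. It vanishes on $[B(t),\infty)$, and hence
\[
\int_0^\infty\int_{-\infty}^{B(t+h)}\kappa_h(z-y)f(t+h,z)\,dz\,dh=0,\qquad y\ge B(t).
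\]
We split the inner integral at $z=y$. By \eqref{eq:fpt}, the part over $(-\infty,y)$ contributes $-\sum_i\omega_ie^{-\lambda_i^2t/2}\ell_i(y)$. This proves \eqref{eq:main}.

Now let $y=B(t)$, $y'=B(t+h)$ and $\varepsilon>0$. Then
\begin{align*}
H_h^i(y+\varepsilon,y')-H_h^i(y,y')&=\int_y^{y+\varepsilon}\kappa_h(y+\varepsilon-z)F_i(z)\,dz\\
&\quad+\int_y^{y'}\big(\kappa_h(z-y-\varepsilon)-\kappa_h(z-y)\big)F_i(z)\,dz.
\end{align*}
By \eqref{eq:fpt}, the integral of the first term against $e^{-\lambda_i^2h/2}dh$ is $\varepsilon F_i(y)+o(\varepsilon)$. The second term, divided by $\varepsilon$, tends to $\partial_yH_h^i(y,y')$ and is bounded by $Ch^{-3/2}|\Delta_h|\le Ch^{-1/2}$. Taking the right derivative of \eqref{eq:main} at $y=B(t)$ thus gives \eqref{eq:jump}.
\end{proof}

For the second identity assume $\bar m\ne0$. On the half-plane $\mathbb H=\{\Re\lambda>|m_j|\}$ we set
\begin{equation}\label{eq:Q}
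\hat u(t,\lambda)=\int_\R e^{\lambda y+\lambda^2t/2}u(t,y)\,dy,\qquad Q_i(\lambda,y)=\frac{e^{(\lambda+m_i+1)y}}{\lambda+m_i+1}-\frac{e^{(\lambda+m_i)y}}{\lambda+m_i}.
\end{equation}

\begin{lemma}\label{lem:transform}
The function $\hat u(t,\cdot)$ is holomorphic on $\mathbb H$. It satisfies $|\hat u(t,\lambda)|\le C(\lambda)\sum_ie^{(\Re(\lambda^2)-\lambda_i^2)t/2}$ and
\begin{equation}\label{eq:ode}
\partial_t\hat u(t,\lambda)=\int_{-\infty}^{B(t)}e^{\lambda y+\lambda^2t/2}f(t,y)\,dy=\sum_ie^{(\lambda^2-\lambda_i^2)t/2}Q_i(\lambda,B(t)).
\end{equation}
\end{lemma}

\begin{proof}
Since $-f\le w_0+w_1$, we have $0\le u\le\rho^{-1}(w_0+w_1)\ind_{\{y<y_0^*\}}$. This gives the first two claims. By Lemma~\ref{lem:rep}, $u=P_hu-\int_0^hP_s(f\ind_{\mathcal C})\,ds$. Integrating against $e^{\lambda y+\lambda^2t/2}dy$ and applying Fubini's theorem yields \eqref{eq:ode} in integrated form.
\end{proof}

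\section{Characterization of the Boundary Function}\label{sec:char}

We first quantify the distance between $b$ and $\lb$. We then determine the regularity of $b$.

\subsection{The Distance to the Lower Bound}

\begin{theorem}\label{thm:gap}
\begin{itemize}
\item[(i)] For all $\pi\in[0,1]$,
\begin{equation}\label{eq:upper}
0\le b(\pi)-\lb(\pi)\le\frac{\beta_0I}{A(\pi)}\cdot\frac{(\mu_0+\mu_1-\sigma^2)^2}{8\sigma(2r)^{3/2}}.
\end{equation}
In particular, $b=\lb$ if $\mu_0+\mu_1=\sigma^2$. Otherwise $b>\lb$ on $(0,1)$.
\item[(ii)] Fix $r,\sigma,I$ and $\pi\in(0,1)$. Let $(\mu_0,\mu_1)$ converge, with $\bar m\neq0$, to a pair that satisfies $\mu_0<\mu_1<r$ and $\mu_0+\mu_1=\sigma^2$. Then
\[
\frac{b(\pi)-\lb(\pi)}{\bar m^2}\longrightarrow\frac{\lb(\pi)-rI}{\sigma^2\lambda_0^3A(\pi)}\Big(\frac S{1+S}\Big)^2>0,\qquad S:=\gamma\pi(1-\pi)\frac{|\lb'(\pi)|}{\lb(\pi)},
\]
where the limit is evaluated at the limiting pair.
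\end{itemize}
\end{theorem}

Both statements follow from an exact identity.

\begin{lemma}\label{lem:gap}
If $\pi$ is the belief at $(t,B(t))$, then
\begin{equation}\label{eq:gap}
b(\pi)-\lb(\pi)=\frac2{\sigma^2A(\pi)}\sum_i\pi_i\int_0^\infty\!\!\int_0^{\Delta_h(t)}\kappa_h(z)\,e^{m_iz-\lambda_i^2h/2}\big(b(\pi)e^z-rI\big)\,dz\,dh.
\end{equation}
\end{lemma}

\begin{proof}
Take $y=B(t)$ in \eqref{eq:main}, so that $rIe^y=b(\pi)$, and multiply by $rI/(w_0+w_1)(t,y)$. By \eqref{eq:alg}, the terms with $\ell_i$ add up to $\frac12\sigma^2A(\pi)(b(\pi)-\lb(\pi))$. In the remaining terms we shift the integration variable by $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) We may assume $\pi\in(0,1)$. For $z$ between $0$ and $\Delta_h$ we have $b(\pi)e^z\in[x_1^*,x_0^*]$, hence $0<b(\pi)e^z-rI\le\frac12\sigma^2\beta_0I$. Since $\kappa_h(z)$ has the sign of $z$, the inner integral in \eqref{eq:gap} is positive whenever $\Delta_h\ne0$. Completing the square gives
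\begin{equation}\label{eq:dom}
|\kappa_h(z)|\,e^{m_iz-\lambda_i^2h/2}\le\varphi(0)\,|z|\,h^{-3/2}e^{-\rho h}.
\end{equation}
We also have $|\Delta_h|\le|\bar m|h$ and $\int_0^\infty\varphi(0)h^{1/2}e^{-ah/2}dh=a^{-3/2}$ for $a>0$. Therefore
\[
0\le b(\pi)-\lb(\pi)\le\frac{\beta_0I}{A(\pi)}\cdot\frac{\bar m^2}{2(2\rho)^{3/2}},
\]
which is \eqref{eq:upper}.

Suppose that $\bar m\neq0$ and $b(\pi)=\lb(\pi)$. Then $B$ is constant on $[t,\infty)$, while the belief along this half-line runs through an interval. By \eqref{eq:gap}, $\lb$ coincides with the constant $b$ on that interval. This contradicts $\lb'<0$.

(ii) Fix $h>0$, and let $L$ be the log-odds of $\pi$. We have $\Delta_h=\hat b(L+\gamma(\Delta_h-\bar mh))-\hat b(L)$. By (i), replacing $b$ with $\lb$ changes the right-hand side by $O(\bar m^2)$. As $\Delta_h=O(\bar m)$ and $\lb$ is smooth in $\pi$ and the parameters, Taylor's formula gives
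\[
\Delta_h=-S(\Delta_h-\bar mh)+O(\bar m^2).
\]
Hence $\Delta_h/\bar m\to hS/(1+S)$. Now divide \eqref{eq:gap} by $\bar m^2$. By \eqref{eq:dom}, the integrand in $h$ is dominated by $Ch^{1/2}e^{-\rho h}$. Since $\lambda_0=\lambda_1$ in the limit, dominated convergence proves the claim.
\end{proof}

The lower bound is thus the threshold that the smooth fit equation would give for a flat boundary, and the gap is the correction for the motion of the boundary. The speed of this motion is at most $|\bar m|$. This quantity can vanish at any signal-to-noise ratio, which explains why that ratio does not account for the gaps observed in \cite{GN}.

\subsection{Regularity of the Boundary Function}

For $\mu_0+\mu_1=\sigma^2$ the boundary function is rational by Theorem~\ref{thm:gap}. Our main result covers all other parameters. Recall $j$, $k$ and $\alpha$ from \eqref{eq:alpha} and the lines before it.

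\begin{theorem}\label{thm:reg}
Let $\mu_0+\mu_1\ne\sigma^2$.
\begin{itemize}
\item[(i)] The function $b$ is strictly decreasing. It is real-analytic on $[0,1]\setminus\{j\}$, including the endpoint $\pi=k$.
\item[(ii)] For $s>0$, we have $b\in C^s[0,1]$ if and only if $s\le\alpha$.
\item[(iii)] We have $b'(0)=\lb'(0)$ and $b'(1)=\lb'(1)$. More precisely, $b(\pi)-\lb(\pi)\asymp|\pi-k|^2$ as $\pi\to k$. As $d:=|\pi-j|\to0$,
\[
b(\pi)-\lb(\pi)\asymp\begin{cases}d^2,&\alpha\ge2,\\ d^\alpha\,|\ln d|^{-3/2},&\alpha<2.\end{cases}
\]
\end{itemize}
\end{theorem}

For example, let $r=0.05$, $\mu_0=0.01$ and $\mu_1=0.03$. If $\sigma=0.2$, then $b=\lb$. If $\sigma=0.1$, then $\alpha=65/24$, so $b''$ is continuous on $[0,1]$ but not Lipschitz. If $\sigma=0.05$, then $\alpha\approx1.44$. Whenever $\alpha<2$, part (iii) shows that $b$ lies above its tangent at $\pi=j$ near that point, so $b$ is not concave.

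We prove the theorem through three lemmas. They concern the continuous functions $B_\pm$ on $[0,\infty)$ defined by
\[
B_+(e^{-ct})=B(t)=B_-(e^{ct}),\qquad B_+(0)=y_k^*,\qquad B_-(0)=y_j^*.
\]
We show that $B_+$ is analytic, that $B_-$ is of class $C^\alpha$, and that $B_-$ is not smoother.

\begin{lemma}\label{lem:analytic}
The function $B_+$ is real-analytic on $[0,\infty)$, including $0$.
\end{lemma}

\begin{proof}
Let $\A$ be the Banach algebra of bounded Lipschitz functions $Y:[0,\infty)\to\mathbb C$. For $Y\in\A$ and $\varepsilon\in\mathbb C$ put
\begin{align*}
N_i(Y)(t)&=\ell_i(Y(t))-\int_0^\infty e^{-\lambda_i^2h/2}H_h^i\big(Y(t),Y(t+h)\big)\,dh,\\
N(\varepsilon,Y)(t)&=N_k(Y)(t)+\varepsilon e^{-ct}N_j(Y)(t).
\end{align*}
For real $\varepsilon\ge0$, the function $Y_\varepsilon(t)=B_+(\varepsilon e^{-ct})$ solves $N(\varepsilon,Y_\varepsilon)=0$. For $\varepsilon>0$ this is \eqref{eq:main} after a time shift, and for $\varepsilon=0$ it is $\ell_k(y_k^*)=0$. By Lemma~\ref{lem:B}, the family $(Y_\varepsilon)$ is bounded in $\A$.

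\emph{Step 1: $N:\mathbb C\times\A\to\A$ is holomorphic.} The increment $\Delta=Y(\cdot+h)-Y$ satisfies $\|\Delta\|_\infty\le\min\{h,2\}\|Y\|_\A$ and $\|\Delta\|_\A\le2\|Y\|_\A$. Hence $\|\Delta^2/h\|_\A\le C\|Y\|_\A^2$ uniformly in $h>0$. By \eqref{eq:H}, the function $H^i_h(Y,Y(\cdot+h))$ has norm $O(h^{-1/2})$ in $\A$, uniformly on bounded sets. So $N$ is bounded on bounded sets. Each map $(\varepsilon,Y)\mapsto N(\varepsilon,Y)(t)$ is holomorphic. Point evaluations and difference quotients determine the norm of $\A$, so $N$ is holomorphic.

\emph{Step 2: the linearization is invertible.} Fix $\varepsilon_0\ge0$. Write $Y=Y_{\varepsilon_0}$ and $F(t)=F_k(Y(t))+\varepsilon_0e^{-ct}F_j(Y(t))$. By \eqref{eq:jump}, or by $\ell_k'(y_k^*)=F_k(y_k^*)$ if $\varepsilon_0=0$, the derivative $\Lambda=D_YN(\varepsilon_0,Y)$ is
\begin{gather*}
\Lambda\xi(t)=F(t)\xi(t)-\int_t^\infty K(t,s)\xi(s)\,ds,\\
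K(t,s)=e^{-\lambda_k^2(s-t)/2}\,\kappa_{s-t}\big(Y(s)-Y(t)\big)F(s).
\end{gather*}
Here $F\in\A$ and $\inf F>0$, because $Y\ge y_1^*>0$. Since $Y$ is bounded and Lipschitz, with $\delta=\lambda_k^2/2$ we have
\begin{equation}\label{eq:K}
|K(t,s)|\le C(s-t)^{-1/2}e^{-\delta(s-t)},\qquad|\partial_tK(t,s)|\le C(s-t)^{-3/2}e^{-\delta(s-t)}.
\end{equation}
Since $Y$ converges at infinity, dominated convergence gives $\int_t^\infty|K(t,s)|\,ds\to0$ as $t\to\infty$. By Lemma~\ref{lem:volterra}, $\Lambda$ is invertible both on the bounded Borel functions and on $\A$.

\emph{Step 3: identification.} The implicit function theorem gives a holomorphic family $\widetilde Y_\varepsilon\in\A$ near $\varepsilon_0$ with $N(\varepsilon,\widetilde Y_\varepsilon)=0$ and $\widetilde Y_{\varepsilon_0}=Y$. For real $\varepsilon\ge0$, the difference $\xi=Y_\varepsilon-\widetilde Y_\varepsilon$ satisfies $\Lambda_\varepsilon\xi=0$, where
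\[
\Lambda_\varepsilon=\int_0^1D_YN(\varepsilon,\widetilde Y_\varepsilon+a\xi)\,da.
\]
As $\varepsilon\to\varepsilon_0$, the functions $\widetilde Y_\varepsilon+a\xi$ stay bounded in $\A$ and converge uniformly to $Y$. By \eqref{eq:H}, the coefficients $\partial_yH_h^i$ and $\partial_{y'}H_h^i$ along these functions are $O(h^{-1/2})$. For each fixed $h$ they converge uniformly in $t$ and $a$. By dominated convergence, $\Lambda_\varepsilon\to\Lambda$ in the operator norm on bounded functions. So $\Lambda_\varepsilon$ is injective for $\varepsilon$ near $\varepsilon_0$, and $\xi=0$. Consequently $B_+(\varepsilon)=\widetilde Y_\varepsilon(0)$ is analytic at $\varepsilon_0$.
\end{proof}

For the next lemma we need two standard estimates \cite[Appendix A]{Ho}. Let $\|\cdot\|_\alpha$ be the $C^\alpha$-norm and $\|\cdot\|_0$ the supremum norm on an interval of length between $\frac12$ and $1$. For smooth $\Phi$,
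\begin{equation}\label{eq:tame}
\begin{aligned}
\|g_1g_2\|_\alpha&\le C\big(\|g_1\|_0\|g_2\|_\alpha+\|g_1\|_\alpha\|g_2\|_0\big),\\
\|\Phi(g_1,\dots,g_n)\|_\alpha&\le C\Big(1+\sum_l\|g_l\|_\alpha\Big).
\end{aligned}
\end{equation}
The first constant depends only on $\alpha$. The second depends only on $\alpha$, $\Phi$ and a bound for the $\|g_l\|_0$.

\begin{lemma}\label{lem:holder}
We have $B_-\in C^\alpha[0,1]$.
\end{lemma}

\begin{proof}
Let $\chi(p)=p(B_-(p)-y_k^*)$. By Lemma~\ref{lem:analytic}, both $B_-(p)$ and $\chi(p)$ are analytic functions of $1/p\in[0,\infty)$. Hence all their derivatives are bounded on $[p_0,\infty)$ for each $p_0>0$, and $\chi$ is bounded on $(0,\infty)$.

For $\eta\in(0,1]$ put
\[
Y(p)=B_-(\eta p),\qquad Y_h(p)=Y(pe^{ch}),\qquad\chi_h(p)=\chi(\eta pe^{ch}).
\]
Since $\lambda_j^2/2=\alpha c$, equation \eqref{eq:main} on the boundary reads
\begin{equation}\label{eq:past}
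\ell_j(Y)+\eta p\,\ell_k(Y)=\int_0^\infty e^{-\alpha ch}E_h\,dh,\qquad E_h:=H_h^j(Y,Y_h)+\eta pe^{ch}H_h^k(Y,Y_h).
\end{equation}
We take norms on $[\varepsilon,1]$ with $0<\varepsilon\le\frac12$, and set
\[
M=1+\|Y\|_\alpha+\|Y\|_{C^\alpha[1,\infty)}+\|\chi(\eta\,\cdot)\|_{C^\alpha[1,\infty)}<\infty.
\]
By scaling,
\[
\|Y_h\|_\alpha+\|\chi_h\|_\alpha\le Ce^{\alpha ch}M.
\]
Here and below, constants do not depend on $\varepsilon$, $\eta$ or $h$. Let $h_0\ge1$.

For $h\ge h_0$, write $H_h^i(y,y')=h^{-3/2}\Psi_i(1/h,y,y')$ with $\Psi_i$ entire. There is an entire function $\Psi$ with $\Psi_k(a,y,y')=\Psi_k(a,y,y_k^*)+(y'-y_k^*)\Psi(a,y,y')$. Then
\[
h^{3/2}E_h=\Psi_j(1/h,Y,Y_h)+\eta pe^{ch}\,\Psi_k(1/h,Y,y_k^*)+\chi_h\,\Psi(1/h,Y,Y_h).
\]
By \eqref{eq:tame} and $\alpha>1$, we get $\|E_h\|_\alpha\le Ch^{-3/2}e^{\alpha ch}M$. So this range contributes at most $Ch_0^{-1/2}M$ to the norm of the integral in \eqref{eq:past}, with $C$ independent of $h_0$.

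For $h\le h_0$, let $\Delta=Y_h-Y$ and $\delta_\eta(h)=\sup_{[0,1]}|\Delta|$. Then $\delta_\eta(h)\le|\bar m|h$, and $\delta_\eta(h)\to0$ as $\eta\to0$. By \eqref{eq:tame}, $\|\Delta^2\|_\alpha\le C(h_0)\delta_\eta(h)M$. In particular, $\|\Delta^2/h\|_\alpha\le C(h_0)M$, while $\|\Delta^2/h\|_0\le C$. Now \eqref{eq:H} and \eqref{eq:tame} give
\[
\|E_h\|_\alpha\le C(h_0)\,h^{-3/2}\delta_\eta(h)\,M.
\]
By dominated convergence, this range contributes $o(1)M$ as $\eta\to0$, uniformly in $\varepsilon$.

Finally, let $\xi=Y-y_j^*$, so that $\sup_{[0,1]}|\xi|\to0$ as $\eta\to0$. We have $\ell_j(Y)=F_j(y_j^*)\xi+\xi^2\Theta(Y)$ with $\Theta$ entire. The terms $\xi^2\Theta(Y)$ and $\eta p\,\ell_k(Y)$ have norm $o(1)M$ by \eqref{eq:tame}. Altogether,
\[
\|\xi\|_\alpha\le\big(Ch_0^{-1/2}+o(1)\big)M.
\]
We choose first $h_0$ and then $\eta$ so that the bracket is at most $\frac12$. Since $M\le\|\xi\|_\alpha+C_\eta$ with $C_\eta$ independent of $\varepsilon$, we obtain $\|\xi\|_\alpha\le C_\eta$. Letting $\varepsilon\to0$ gives $B_-\in C^\alpha[0,\eta]$, and $B_-$ is analytic on $[\eta/2,1]$.
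\end{proof}

\begin{lemma}\label{lem:sharp}
If $s>\alpha$, then $B_-\notin C^s[0,1]$.
\end{lemma}

\begin{proof}
Suppose that $B_-\in C^s[0,1]$ for some $s>\alpha$, which we may take to be non-integer. We continue
\[
\hat v(\lambda):=\int_{-\infty}^{B(0)}e^{\lambda y}v(0,y)\,dy
\]
meromorphically in two ways and compare the residues at $-\lambda_k$.

\emph{Step 1: continuation from the value function.} Let $v_i^*=\max_ye^{-\lambda_iy}G_i(y)>0$. Differentiation shows that this maximum is attained only at $y_i^*$. The function $\sum_iv_i^*e^{\lambda_iy-\lambda_i^2t/2}$ dominates $G$ and is a positive martingale along $Z$. Hence it dominates $v$. Stopping at the level $y_k^*$ gives a lower bound, so that for $y\le y_k^*$
\[
v_k^*e^{\lambda_ky}+G_j(y_k^*)e^{\lambda_j(y-y_k^*)}\le v(0,y)\le v_k^*e^{\lambda_ky}+v_j^*e^{\lambda_jy}.
\]
Thus $\hat v$ extends meromorphically to $\{\Re\lambda>-\lambda_j\}$. Its only pole there is $-\lambda_k$, with residue $v_k^*$.

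\emph{Step 2: continuation from the boundary.} Let $\lambda>\lambda_j$ be real. From \eqref{eq:ode}, the identity $\partial_tG+\frac12\partial_y^2G=-f$ and integration by parts we obtain
\[
\frac d{dt}\int_{-\infty}^{B(t)}e^{\lambda y+\lambda^2t/2}(u+G)(t,y)\,dy=e^{\lambda B(t)+\lambda^2t/2}\Big(B'(t)G+\frac{\lambda G-\partial_yG}2\Big)(t,B(t)).
\]
The integral on the left tends to $0$ as $t\to-\infty$, because $\lambda>\lambda_j>\lambda_k$. Hence
\[
\hat v(\lambda)=\int_{-\infty}^0e^{(\lambda^2-\lambda_j^2)t/2}R(e^{ct},\lambda)\,dt,
\]
where
\[
R(p,\lambda)=e^{\lambda B_-(p)}\Big[\Big(cpB_-'(p)+\frac\lambda2\Big)(G_j+pG_k)-\frac12(G_j'+pG_k')\Big]\big(B_-(p)\big).
\]
By assumption, $B_-(p)$ and $pB_-'(p)$ are polynomials up to an error $O(p^s)$. So $R(p,\lambda)=\sum_{n<s}R_n(\lambda)p^n+O(p^s)$, with entire functions $R_n$ and an error that is locally uniform in $\lambda\in\mathbb C$. It follows that
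\begin{equation}\label{eq:mero}
\hat v(\lambda)=\sum_{0\le n<s}\frac{2R_n(\lambda)}{\lambda^2-\lambda_j^2+2nc}+r_s(\lambda),
\end{equation}
where $r_s$ is holomorphic on $\{\Re(\lambda^2)>\lambda_j^2-2sc\}$. Since $2sc>2\alpha c=\lambda_j^2$, this open set contains the whole real axis. By the identity theorem, \eqref{eq:mero} holds on a neighborhood of $(-\lambda_j,\infty)$.

\emph{Step 3: the residues.} Only the term $n=1$ in \eqref{eq:mero} can have a pole at $\pm\lambda_k$. Step 1 therefore gives
\[
R_1(\lambda_k)=0,\qquad R_1(-\lambda_k)=-\lambda_kv_k^*.
\]
On the other hand, with $y=y_j^*$, direct computation yields
\[
e^{-\lambda y}R_1(\lambda)=B_-'(0)\Big[\Big(c+\frac{\lambda^2}2\Big)G_j(y)-\frac12G_j''(y)\Big]-\frac12G_k'(y)+\frac\lambda2G_k(y).
\]
All terms on the right except the last are even in $\lambda$. Subtracting the values at $\lambda_k$ and $-\lambda_k$ gives $\lambda_kv_k^*e^{\lambda_ky}=\lambda_kG_k(y)$. So the maximum $v_k^*$ is attained at $y_j^*$. This contradicts $y_j^*\ne y_k^*$.
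\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
(i) Write $q=e^{-ct}$ and $p=e^{ct}$. Along the boundary we have $b=rIe^{B}$ and
\begin{equation}\label{eq:odds}
\frac{\pi_j}{\pi_k}=q\,e^{(m_j-m_k)B_+(q)},\qquad\frac{\pi_k}{\pi_j}=p\,e^{(m_k-m_j)B_-(p)}.
\end{equation}
We claim that the first expression has nonzero derivative in $q$ on $[0,\infty)$. This is clear at $q=0$. For $q>0$, consider $L(t)=L(t,B(t))$. If $L'(t)=0$, then $B'(t)=0$, since $B=\hat b\circ L$ and $\hat b$ is locally Lipschitz. But then $L'(t)=-\gamma\bar m\neq0$, a contradiction. Hence $q\mapsto\pi$ is an analytic diffeomorphism from $[0,\infty)$ onto $[0,1]\setminus\{j\}$. By Lemma~\ref{lem:analytic}, $b$ is analytic there. Being monotone and nonconstant, it is strictly decreasing.

(ii) Let $s>1$. Suppose that either $B_-$ is $C^s$ near $0$ or $b$ is $C^s$ near $j$. Then the second relation in \eqref{eq:odds} is a $C^s$ change of variables between $p$ and $\pi_k/\pi_j$, with positive derivative at $0$. So the two properties are equivalent, and (ii) follows from (i) and Lemmas~\ref{lem:holder} and~\ref{lem:sharp}.

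(iii) For $z$ between $0$ and $\Delta_h$, both $z$ and $z^2/h$ are bounded. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:energy}
b(\pi)-\lb(\pi)\asymp\int_0^\infty\Delta_h^2\,h^{-3/2}\sum_i\pi_ie^{-\lambda_i^2h/2}\,dh.
\end{equation}

Near $\pi=k$ we have $|\pi-k|\asymp q$, and the sum in \eqref{eq:energy} is comparable to $e^{-\lambda_k^2h/2}$. Since $|\Delta_h|\le Cq\min\{h,1\}$, the gap is $O(q^2)$. Thus $b'(k)=\lb'(k)\ne0$ and $B_+'(0)\ne0$. For small $q$ it follows that $|\Delta_h|\asymp q\min\{h,1\}$, so the gap is comparable to $q^2$.

Near $\pi=j$ we have $d\asymp p$, and the sum is comparable to $e^{-\alpha ch}(1+pe^{ch})$. As $B_-$ is bounded and Lipschitz on $[0,\infty)$,
\begin{equation}\label{eq:incr}
|\Delta_h|\le C\min\{1,p(e^{ch}-1)\}.
\end{equation}
Let $T=c^{-1}\ln(1/p)$. Inserting \eqref{eq:incr} into \eqref{eq:energy} yields an upper bound comparable to
\[
J(p)=p^2\int_0^Te^{-\alpha ch}(e^{ch}-1)^2h^{-3/2}\,dh+p\int_T^\infty e^{-(\alpha-1)ch}h^{-3/2}\,dh.
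\]
The second term is comparable to $p^\alpha T^{-3/2}$. The first is comparable to $p^2$ if $\alpha\ge2$, and to $p^\alpha T^{-3/2}$ if $\alpha<2$. In both cases $J(p)=o(p)$. Thus $b'(j)=\lb'(j)\neq0$ and $B_-'(0)\ne0$. Since $B_-$ is monotone and continuously differentiable, \eqref{eq:incr} can then be reversed for small $p$, with another constant. Hence the gap is comparable to $J(p)$.
\end{proof}

\section{A Series for the Boundary Function}\label{sec:series}

Because $B_+$ is analytic on all of $[0,\infty)$, it is determined by its Taylor coefficients at $0$. We now compute them. Let $\nu_n=\sqrt{\lambda_k^2+2nc}$, recall $Q_i$ from \eqref{eq:Q}, and write $[q^n]$ for the $n$-th Taylor coefficient at $q=0$. Put $a_0=y_k^*$. For $n\ge1$ define
\begin{equation}\label{eq:rec}
a_n=-\frac{e^{-(\nu_n+m_k)a_0}}{e^{a_0}-1}\,[q^n]\bigg\{Q_k\Big(\nu_n,\sum_{l<n}a_lq^l\Big)+q\,Q_j\Big(\nu_n,\sum_{l<n}a_lq^l\Big)\bigg\}.
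\end{equation}
Each $a_n$ is an elementary function of the parameters. For instance,
\[
a_1=-\frac{\ell_j(a_0)}{F_k(a_0)},\qquad a_2=-\frac{2a_1F_j(a_0)+a_1^2\big(F_k'(a_0)+\nu_2F_k(a_0)\big)}{2F_k(a_0)}.
\]

\begin{theorem}\label{thm:series}
Let $\mu_0+\mu_1\ne\sigma^2$. Then $B_+(q)=\sum_na_nq^n$ for all sufficiently small $q\ge0$. Moreover,
\begin{equation}\label{eq:ML}
B_+(q)=\lim_{\varepsilon\downarrow0}\sum_{n=0}^\infty\frac{a_nq^n}{\Gamma(1+\varepsilon n)}
\end{equation}
locally uniformly in $q\in[0,\infty)$. The graph of $b$ over $[0,1]\setminus\{j\}$ is the curve
\[
\frac{\pi_j}{\pi_k}=q\,e^{(m_j-m_k)B_+(q)},\qquad b=rI\,e^{B_+(q)},\qquad q\ge0.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:analytic}, $B_+$ is holomorphic near a disk $\{|q|\le2q_0\}$, where $q_0=e^{-ct_0}$ for some $t_0$. Expand
\[
Q_k(\lambda,B_+(q))+q\,Q_j(\lambda,B_+(q))=\sum_{n\ge0}S_n(\lambda)q^n.
\]
The $S_n$ are holomorphic on $\mathbb H$. By Cauchy's estimates, $S_n(\lambda)q_0^n=O(2^{-n})$ locally uniformly in $\lambda$.

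The set of $\lambda\in\mathbb H$ with $\Re(\lambda^2)<\lambda_k^2$ is open and nonempty. On this set, Lemma~\ref{lem:transform} gives $\hat u(t,\lambda)\to0$ as $t\to\infty$. Integrating \eqref{eq:ode} over $[t_0,\infty)$ yields
\[
\hat u(t_0,\lambda)=e^{(\lambda^2-\lambda_k^2)t_0/2}\sum_{n\ge0}\frac{2S_n(\lambda)q_0^n}{\lambda^2-\nu_n^2}.
\]
The left-hand side is holomorphic on $\mathbb H$ and the right-hand side is meromorphic there. For $n\ge1$ we have $\nu_n\ge\lambda_j>|m_j|$, so $\nu_n\in\mathbb H$ and $S_n(\nu_n)=0$. The $n$-th Taylor coefficient of $B_+$ enters $S_n(\nu_n)$ linearly, with the factor
\[
\partial_yQ_k(\nu_n,a_0)=e^{(\nu_n+m_k)a_0}(e^{a_0}-1)\ne0,
\]
and no higher coefficient enters. By induction, the Taylor coefficients are given by \eqref{eq:rec}.

If a power series $\sum_na_nq^n$ has positive radius of convergence, then $\sum_na_nq^n/\Gamma(1+\varepsilon n)$ converges to its analytic continuation as $\varepsilon\downarrow0$, uniformly on compact subsets of the Mittag-Leffler star \cite[\S\S4.11 and 8.10]{Ha}. This star consists of the points that can be reached by analytic continuation along a segment from $0$. By Lemma~\ref{lem:analytic} it contains $[0,\infty)$, which proves \eqref{eq:ML}. The parametrization is \eqref{eq:odds}.
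\end{proof}

We do not estimate the radius of convergence of the series or the speed of convergence in \eqref{eq:ML}.

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $\bar f=(w_0+w_1)(e^y+1)$. Then $|f|\le\bar f$, and $P_s\bar f\le e^{-\delta s}\bar f$ with $\delta=\min\{r,r-\mu_1\}/\sigma^2>0$. In particular, $0\le v\le C\bar f$.

Let $\tau$ be the exit time of $Z$ from $\mathcal C$. By general theory \cite[Ch.~I]{PS}, $v(Z_s)$ is a supermartingale and $v(Z_{s\wedge\tau})$ is a martingale. Put $f_h=(v-P_hv)/h$. Since $v\ge G$, with equality at $Z_\tau$,
\begin{align*}
0\le hf_h&=\E\big[\ind_{\{\tau<h\}}(v(Z_\tau)-v(Z_h))\big]\\
&\le\E\big[\ind_{\{\tau<h\}}(G(Z_\tau)-G(Z_h))\big]=\E\Big[\ind_{\{\tau<h\}}\int_\tau^hf(Z_s)\,ds\Big].
\end{align*}
Hence $0\le f_h\le\bar f$, and $f_h\to0$ on the open set $\mathcal C$ as $h\to0$. Near a point with $y>B(t)$ we have $u=0$, and $u$ grows at most exponentially. So $P_hu=o(h)$ and $f_h\to f$ at such a point. The process $Z$ spends no time on the graph of $B$. Letting $h\to0$ in
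\[
\int_0^\infty P_sf_h\,ds=\frac1h\int_0^hP_sv\,ds
\]
and using dominated convergence, we obtain $v=\int_0^\infty P_s(f\ind_{\mathcal C^c})\,ds$. Subtracting $G$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:volterra}
Let $F\in\A$ be real with $\inf F>0$. Let $K$ be continuous on $\{0\le t<s\}$ and locally Lipschitz in $t$. Assume that $K$ satisfies \eqref{eq:K} for some $\delta>0$ and that $\int_t^\infty|K(t,s)|\,ds\to0$ as $t\to\infty$. Put
\[
\mathcal K\xi(t)=\int_t^\infty K(t,s)\xi(s)\,ds,\qquad\Lambda\xi=F\xi-\mathcal K\xi.
\]
Then $\Lambda$ is invertible on the bounded Borel functions. If $\Lambda$ is also a bounded operator on $\A$, then it is invertible on $\A$.
\end{lemma}

\begin{proof}
Choose $T$ with $\int_t^\infty|K(t,s)|\,ds\le F(t)/2$ for $t\ge T$. Consider the norm $\sup_t\omega(t)|\xi(t)|$ with $\omega(t)=e^{M\min\{t,T+1\}}$ and $M>0$. It is equivalent to the supremum norm. For all $s>t$ we have $\omega(t)/\omega(s)\le1$, and for $t\le T$ we have $\omega(t)/\omega(s)\le e^{-M\min\{s-t,1\}}$. By \eqref{eq:K}, the operator $F^{-1}\mathcal K$ has norm at most $\frac12$ if $M$ is large. This proves the first claim.

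For the second, it suffices to show that a bounded $\xi$ with $\Lambda\xi\in\A$ belongs to $\A$. Note that $\mathcal K1=F-\Lambda1\in\A$. Suppose that $|\xi(s)-\xi(t)|\le C|s-t|^\vartheta$ for some $\vartheta\in[0,1)$. Let $t'=t+\eta$ with $0<\eta\le1$, and extend $K$ by zero. Then
\[
\mathcal K\xi(t')-\mathcal K\xi(t)=\xi(t)\big(\mathcal K1(t')-\mathcal K1(t)\big)+\int_t^\infty\big(K(t',s)-K(t,s)\big)\big(\xi(s)-\xi(t)\big)\,ds.
\]
We split the integral at $s=t+2\eta$ and use \eqref{eq:K} to obtain
\[
|\mathcal K\xi(t')-\mathcal K\xi(t)|\le C\eta+C\eta^{\vartheta+1/2}+C\eta\int_{2\eta}^\infty h^{\vartheta-3/2}e^{-\delta h/2}\,dh.
\]
Since $\xi=(\Lambda\xi+\mathcal K\xi)/F$, we can apply this estimate with $\vartheta=0$, $\frac14$ and $\frac34$ in turn. It shows that $\xi$ is $\frac12$-H\"older, then $\frac34$-H\"older, and finally Lipschitz.
\end{proof}

\end{document}
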